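# An area frontier for synapses that share a molecular network

Claude

*Autonomous unpublished manuscript*

## Abstract

Theories of complex synapses usually give every synapse a private network of molecular states, yet neighboring synapses share much of their signaling machinery. For a private network with $M$ states, Lahiri and Ganguli showed that the area under the memory curve is at most $M-1$. How much can several synapses remember if they share the $M$ states and must keep their memories apart? We answer this question up to universal constants, for networks of any topology and without assuming detailed balance. The $n$th largest area is at most of order $M/n$, and a single serial chain reaches all of these limits at once. Thus $d$ synapses with area $A$ need of order $dA$ joint states, whereas private networks need at least $(A+1)^d$. We also find how this frontier contracts when memory is counted up to a long but finite horizon. The proofs rest on a determinant inequality for first passage times, which also determines, up to a constant factor, the possible Fisher information spectra of the steady state of an $M$-state Markov process.

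## 1 Introduction

A synapse with only a few distinguishable strengths forgets quickly, because each new memory overwrites earlier ones [1]. Hidden molecular states can slow this loss dramatically [2, 3]. Lahiri and Ganguli [4] studied all such models at once. They showed that $M$ states allow an area of at most $M-1$ under the normalized memory curve, and that a serial chain approaches this limit.

In that theory, each molecular network listens to one stream of plasticity events and controls one weight. Real synapses are less isolated. They draw on common plasticity-related proteins [5], and plasticity at one spine alters the threshold for plasticity at its neighbors [6]. A group of synapses can therefore be viewed as one dynamical system with several inputs and several outputs.

Existing bounds say little about such a system. Relatives of the area bound appear in finite-memory statistics [7, 8] and in the sensitivity of kinetic schemes [9–11], but they concern one input at a time. Work on Markov networks with several inputs has examined their classification capacity and the sharpness of their decision boundaries [12]. To our knowledge, the following questions have not been addressed. Do synapses compete for the states of a shared network? Does the number of states grow exponentially with the number of synapses, as it does for private networks? And can a chain, which has only one direction to move in, remain a good design?

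Here we determine, up to universal constants, which areas can be achieved together. Our starting point is the first passage time formula of [4]. The main new step is to bound determinants of areas, since these detect whether different synapses remember different things. The results are collected in the discussion, and complete proofs are in the supplementary material.

## 2 Overall framework: shared networks and their area matrices

We consider $d$ synapses served by one network with $M\ge2$ states. Plasticity events arrive at Poisson rate $1$. An event is a uniformly random vector $x\in\{\pm1\}^d$, where $x_a$ says whether synapse $a$ is a candidate for potentiation or depression. It moves the network according to an arbitrary stochastic matrix $\mathbf M^x$. Writing $\langle\cdot\rangle$ for the average over $x$, we set

$$\mathbf W=\langle\mathbf M^x\rangle-\mathbf I,\qquad \mathbf K^b=\langle x_b\mathbf M^x\rangle. \tag{1}$$

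As in [4], the forgetting process $\mathbf W$ is ergodic, with equilibrium distribution $\mathbf p$. In state $k$, synapse $a$ has weight $w^a_k\in[-1,1]$. Our upper bounds allow such graded weights, while the main construction needs only $\pm1$.

The correlation between the weight of synapse $a$ and an event received by synapse $b$ a time $t$ earlier is

$$S_{ab}(t)=\mathbf p\,\mathbf K^b\,\mathrm e^{t\mathbf W}\mathbf w^a. \tag{2}$$

For $d=1$, $\sqrt N S_{11}(t)$ is the memory curve of [4] for a population of $N$ synapses. We define the *area matrix* at horizon $\tau\in[1,\infty]$ by

$$\mathbf A_{ab}=\int_0^\infty\mathrm e^{-t/\tau}S_{ab}(t)\,\mathrm dt. \tag{3}$$

The ordinary area corresponds to $\tau=\infty$.

The diagonal entries measure memory and the other entries measure crosstalk. We call a model *specific* if $\mathbf A$ is diagonal, and then list its areas as $A_1\ge\dots\ge A_d$. Some control of crosstalk is needed to make the question meaningful. Otherwise all synapses could share one weight that responds only to unanimous events, and each would have area close to $M-1$ at $\tau=\infty$. Partial specificity is treated in §3.3.

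Independent private networks are specific. By [4], they need at least $\prod_n(A_n+1)$ joint states.

## 3 Upper bounds on shared memory

### 3.1 Expressing area through first passage times

Discounting by $\mathrm e^{-t/\tau}$ is equivalent to redrawing the state from $\mathbf p$ at rate $1/\tau$. Let $T_{ij}$ be the mean first passage times of this modified process, with $T_{ii}=0$. To each ordered pair $e=(i,j)$ of distinct states we attach a flux, a potential and a commute time:

$$\Phi_e=p_i\mathbf W_{ij}+\frac{p_ip_j}{\tau},\qquad g_e(k)=T_{ik}-T_{jk},\qquad C_e=T_{ij}+T_{ji}. \tag{4}$$

We also attach a vector $s_e\in[-1,1]^d$, with $s_e^b=p_i\mathbf K^b_{ij}/\Phi_e$, or $s_e=0$ if $\Phi_e=0$. It is the mean event that triggers the transition. The area formula of [4] then becomes

$$\mathbf A=\sum_kp_k\,w_kc_k^{\mathrm T},\qquad c_k=\sum_e\Phi_e\,g_e(k)\,s_e\in\mathbb R^d. \tag{5}$$

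For one synapse the sensitivities $c_k$ are numbers, and the analysis of [4] arranges the states along a line. For several synapses they are points in space. We will bound the volume that these points can span.

### 3.2 Bounding volume

Each potential $g_e$ ranges over an interval of length $C_e$. Our central inequality says that different potentials cannot vary independently. For every ergodic Markov process, all pairs $e_1,\dots,e_n$ and all states $k_0,\dots,k_n$,

$$\left|\det\begin{pmatrix}1&g_{e_1}(k_0)&\cdots&g_{e_n}(k_0)\\ \vdots&\vdots&&\vdots\\ 1&g_{e_1}(k_n)&\cdots&g_{e_n}(k_n)\end{pmatrix}\right|\le4^n\prod_{l=1}^nC_{e_l}. \tag{6}$$

For arbitrary functions with the same ranges, the constant would grow like $n^{n/2}$, up to exponential factors.

Combining (6) with the known inequality $\sum_e\Phi_eC_e\le2(M-1)$ [13, 14], we find that every $n\times n$ submatrix $\mathbf A'$ of every area matrix satisfies

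$$|\det\mathbf A'|\le\frac{\big(8(M-1)\big)^n}{n!}. \tag{7}$$

The factorial expresses the competition between synapses. For a specific model, (7) and $n!\ge(n/\mathrm e)^n$ give

$$A_n\le\frac{8\mathrm e\,(M-1)}{n}. \tag{8}$$

### 3.3 Bounding the spectrum of sensitivities

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\mathbf J=\sum_kp_kc_kc_k^{\mathrm T}$, and let $|\cdot|$ denote Euclidean length. Summing volume bounds over $n$ yields

$$\sum_nn^2\lambda_n\le36^2(M-1)^2\max_e|s_e|^2. \tag{9}$$

One consequence is that the competition survives imperfect specificity. When $\operatorname{tr}\mathbf A>0$, define the effective number of distinct memory traces by $D=(\operatorname{tr}\mathbf A)^2/\sum_{ab}\mathbf A_{ab}^2$. This equals $d$ for a specific model with equal areas, and $1$ when all entries of $\mathbf A$ are equal. The mean area of any model obeys

$$\frac{\operatorname{tr}\mathbf A}{d}\le\frac{288\,(M-1)}{D}. \tag{10}$$

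The bound (9) also applies beyond synapses. Suppose that the nonzero rates of an ergodic $M$-state process depend smoothly on parameters $\theta\in\mathbb R^d$, with $|\nabla_\theta\ln\mathbf W_{ij}|\le1$. Then $\mathbf J$ becomes the Fisher information matrix of the steady state. For a positive semidefinite matrix of rank less than $M$ to arise in this way,

$$\sum_nn^2\lambda_n\le36^2M^2\ \text{ is necessary},\qquad \sum_nn^2\lambda_n\le M^2/5\ \text{ is sufficient}. \tag{11}$$

In particular $\lambda_n=O(M^2/n^3)$. The spanning tree argument behind the one-parameter bounds [8, 10] gives $\sum_n\lambda_n\le(M-1)^2$, and hence only $O(M^2/n)$.

### 3.4 Bounding area at a finite horizon

A transition can carry information about many components of $x$ only by being selective, and a selective transition is rare. Quantitatively, $|s_e|^2\le2\ln(1/\mathbf W_{ij})$. Very rare transitions contribute little before time $\tau$. Discarding them leads to a second constraint on specific models with $A_d\ge1$:

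$$\sum_nn^2A_n^2\le8\cdot36^2\,M^2\ln(4M^2\tau). \tag{12}$$

The condition $A_d\ge1$ only asks each synapse to match the full area of a two-state switch.

## 4 Area frontier

At long horizons, (8) and (12) turn out to be a complete set of constraints, up to constants.

**Frontier theorem.** *Let $M^3\le\tau\le\infty$ and $A_1\ge\dots\ge A_d\ge1$. Define*

$$\Lambda=\max\left\{\max_n\,nA_n,\ \ \Big(\frac1{\ln\tau}\sum_nn^2A_n^2\Big)^{1/2}\right\}, \tag{13}$$

*where the second term is zero for $\tau=\infty$.*

1. *If an $M$-state model has $\mathbf A=\operatorname{diag}(A_1,\dots,A_d)$, then $M\ge\Lambda/200$.*
2. *If $M\ge200\Lambda$, then a serial model with at most $M$ states and weights $\pm1$ has exactly this area matrix.*

The construction is a form of frequency multiplexing. Averaged over events, the state performs a symmetric random walk on a line. The weight of synapse $n$ changes sign of order $n$ times along the line. Potentiation of that synapse pushes the walk toward the middle of a nearby stretch where its weight is positive. Each stretch has of order $M/n$ states, which supplies an area of that order. A suitable choice of sign patterns makes the off-diagonal areas vanish exactly. With graded weights, the same chain can make $S_{ab}(t)$ vanish at every time $t$ for all $a\ne b$.

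We draw two consequences for $\tau\ge M^3$, writing $\asymp$ for equality up to universal factors. First, the largest area that $d$ specific synapses can all have is

$$A\asymp\frac Md\,\min\left\{1,\sqrt{\frac{\ln\tau}{d}}\right\}, \tag{14}$$

whenever the right side exceeds a universal constant. The full benefit of sharing therefore requires a horizon exponential in $d$.

Second, the largest total area of a specific model with at most $M$ states is

$$\sup\sum_nA_n\asymp M\ln\big(1+\min\{d,\,M,\,\ln\tau\}\big). \tag{15}$$

Equal areas give a total of order $M$ at best. The harmonic allocation $A_n\propto M/n$ gains the logarithm.

For very small groups we can also give exact constants. Take $\tau=\infty$ and binary weights that have mean zero and are pairwise uncorrelated in equilibrium. Then

$$\operatorname{tr}\mathbf A\le M-1\quad(d=2),\qquad \operatorname{tr}\mathbf A\le\tfrac32(M-1)\quad(d=3). \tag{16}$$

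When $4$ divides $M-1$, a star with four legs and sticky tips approaches $\mathbf A=\frac12(M-1)\mathbf I$ in both cases. In this class, a second synapse halves the best common area, while a third costs nothing further.

## 5 Discussion

We have extended the area bound of [4] to any number of synapses sharing $M$ internal states. We found that (a) every $n\times n$ minor of the area matrix is at most $(8M)^n/n!$ in magnitude, (b) without crosstalk the $n$th area is $O(M/n)$, and at infinite horizon these limits can be reached together, (c) for $\tau\ge M^3$ the single quantity (13) determines the required number of states up to a constant, (d) serial chains come within a constant factor of every other topology, and (e) the same method characterizes the Fisher information spectra of Markovian steady states up to a constant.

Several questions remain open. Our necessary and sufficient constants are far apart, and the star in §4 suggests that exact optima may branch. We have not determined the frontier for horizons below $M^3$, or for unbalanced potentiation and depression. Also, as in [4], we count states but do not charge for the complexity of the transition rules. Our rules respond to the joint pattern of events across the group. It would be useful to know how much is lost if each transition can sense only a few neighboring synapses.

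Finally, (11) suggests a way to probe hidden molecular complexity. A large response to one input is known to imply many states [10]. Our bound shows that $d$ directions, each with Fisher information at least $\lambda$, require at least of order $d^{3/2}\sqrt\lambda$ states. Many modest responses can thus reveal far more hidden states than any one of them does.

---

# Supplementary material

## S1 Potentials of Markov processes

### S1.1 Notation

A *Laplacian* is a square matrix $\mathbf L$ with zero row sums, zero column sums and off-diagonal entries $-\Phi_{ij}\le0$, such that the directed graph $\{\Phi_{ij}>0\}$ is strongly connected. We use the following standard facts. The left and right kernels of $\mathbf L$ consist of the constant vectors. Its proper principal submatrices have positive determinants and nonnegative inverses. All its cofactors have a common value $\Delta>0$, with $\Delta=1$ for a single state.

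Let $\delta_i$ be the $i$th unit row vector. For $e=(i,j)$ with $i\ne j$, put $\partial_e=\delta_j-\delta_i$ and define

$$g_e\mathbf L=\partial_e,\qquad C_e=g_e(j)-g_e(i). \tag{S1}$$

The row vector $g_e$ is determined up to an additive constant, and $C_{ij}=C_{ji}$. We match these definitions to (4) in §S2.1. For any row vector $g$,

$$(g\mathbf L)_k=\sum_{l\ne k}\Phi_{lk}\big(g(k)-g(l)\big). \tag{S2}$$

### S1.2 Commute times

The first two lemmas are known (see [13, 14] for the sum rule). We include their short proofs.

**Lemma 1.** *For $e=(i,j)$ and every $k$, $g_e(i)\le g_e(k)\le g_e(j)$. On $M$ states, $\sum_e\Phi_eC_e\le2(M-1)$.*

*Proof.* Suppose $k\ne j$ maximizes $g_e$. Since $(g_e\mathbf L)_k\le0$, (S2) shows that every $l$ with $\Phi_{lk}>0$ is also a maximizer. Following a path from $j$ to $k$ backwards shows that $j$ is a maximizer. Likewise $i$ is a minimizer. As $g_e$ is not constant, $C_e>0$.

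Next,
$$\mathbf L_s:=\tfrac12(\mathbf L+\mathbf L^{\mathrm T})=\tfrac12\sum_e\Phi_e\partial_e^{\mathrm T}\partial_e$$
is positive semidefinite, and its kernel consists of the constants. Let $\mathbf L_s^+$ be its pseudoinverse. We have $C_e=g_e\partial_e^{\mathrm T}=g_e\mathbf L_sg_e^{\mathrm T}$, so Cauchy–Schwarz gives $C_e^2\le C_e\cdot\partial_e\mathbf L_s^+\partial_e^{\mathrm T}$. Hence $\sum_e\Phi_eC_e\le2\operatorname{tr}(\mathbf L_s^+\mathbf L_s)=2(M-1)$. □

**Lemma 2.** *Split the states into nonempty sets $U$ and $V$. Then $\mathbf L^U=\mathbf L_{UU}-\mathbf L_{UV}\mathbf L_{VV}^{-1}\mathbf L_{VU}$ is a Laplacian. For pairs $e$ within $U$, its potentials are the restrictions of the $g_e$, so its commute times are unchanged. For each $k\in V$, $g_e(k)$ is a convex combination of the values $g_e(u)$, $u\in U$, with coefficients that are the same for all such $e$.*

*Proof.* The matrix $\mathbf H=-\mathbf L_{UV}\mathbf L_{VV}^{-1}$ is nonnegative. Its columns sum to one because those of $\mathbf L$ sum to zero. The $V$ components of (S1) give $g_e|_V=g_e|_U\mathbf H$, and the $U$ components then give $g_e|_U\mathbf L^U=\partial_e|_U$.

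The row and column sums of $\mathbf L^U$ vanish by substitution. Its off-diagonal entries are nonpositive, and the $(u,u')$ entry is negative whenever a path from $u$ to $u'$ has all its interior states in $V$. Its graph is therefore strongly connected. □

**Lemma 3.** *For every spanning tree $\mathcal T$ of the complete graph on the states, $\Delta\prod_{e\in\mathcal T}C_e\ge1$.*

*Proof.* We use induction, the case of one state being trivial. Let $u$ be a leaf of $\mathcal T$ with neighbor $v$. By (S2) and Lemma 1,
$$1=(g_{vu}\mathbf L)_u\le\mathbf L_{uu}C_{uv}.$$
Remove $u$ using Lemma 2, and let $\Delta'$ be the cofactor of the resulting Laplacian. Schur's determinant formula, applied to the principal minor omitting $v$, gives $\Delta=\mathbf L_{uu}\Delta'$. Thus $\Delta C_{uv}\ge\Delta'$. The remaining commute times are unchanged, so the induction hypothesis applies. □

### S1.3 The determinant inequality

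**Theorem 4.** *Inequality (6) holds for every Laplacian.*

*Proof.* Call the determinant $G$, and let $U$ be the set of endpoints of $e_1,\dots,e_n$, so that $|U|\le2n$. By Lemma 2, each row of the matrix in (6) is a convex combination of the corresponding rows for states in $U$. By multilinearity it suffices to treat $k_0,\dots,k_n\in U$. We may assume these states are distinct, since otherwise $G=0$.

Now replace $\mathbf L$ by $\mathbf L^U$. From here on, $\Phi$ and $\Delta$ refer to this Laplacian. Put $Z=U\setminus\{k_0,\dots,k_n\}$ and $z=|Z|$. Then $z<n$ and $|U|-1=n+z$.

Choose the additive constants so that $g_{e_l}(k_0)=0$, which does not change $G$. Let a prime denote deletion of the coordinate $k_0$, so that $g_{e_l}'\mathbf L'=\partial_{e_l}'$ and $\det\mathbf L'=\Delta$. Form the square matrix $\mathbf X$ whose rows are $g'_{e_1},\dots,g'_{e_n}$ and $\delta'_u$ for $u\in Z$. Then $|\det\mathbf X|=|G|$. The rows of $\mathbf X\mathbf L'$ are

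$$\partial'_{e_1},\dots,\partial'_{e_n}\qquad\text{and}\qquad-\sum_{v\in U\setminus\{u\}}\Phi_{uv}\,\partial'_{uv}\quad(u\in Z).$$

Expand $\det(\mathbf X\mathbf L')$ over the choices of one $v(u)$ for each $u\in Z$. Each term contains the determinant of the reduced incidence matrix of the edges $e_l$ and $(u,v(u))$. This is $\pm1$ if these edges form a spanning tree of $U$, and $0$ otherwise. By Lemma 3, in both cases its magnitude is at most $\Delta\prod_lC_{e_l}\prod_{u\in Z}C_{u\,v(u)}$. Summing over the choices and cancelling $\Delta$ gives

$$|G|\le\prod_{l=1}^nC_{e_l}\ \prod_{u\in Z}\Big(\sum_{v\ne u}\Phi_{uv}C_{uv}\Big).$$

If $z=0$ we are done. Otherwise, the $z$ sums in parentheses total at most $2(n+z)$, by Lemma 1 applied on $U$. By the arithmetic–geometric mean inequality their product is at most $2^z(1+n/z)^z$. This expression increases with $z$ and equals $4^n$ at $z=n$. □

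### S1.4 Volumes and spectra

Take a Laplacian on $M$ states, a probability vector $\mathbf p$ and arbitrary vectors $s_e\in\mathbb R^d$. Normalize each $g_e$ to have mean zero under $\mathbf p$, and define

$$c_k=\sum_e\Phi_eg_e(k)s_e,\quad \mathbf J=\sum_kp_kc_kc_k^{\mathrm T},\quad \nu_e=\frac{\Phi_eC_e}{2(M-1)},\quad \boldsymbol\Gamma=\sum_e\nu_es_es_e^{\mathrm T}.$$

By Lemma 1, $\sum_e\nu_e\le1$.

**Theorem 5.** *For every $d\times n$ matrix $\mathbf F$,*

$$\det(\mathbf F^{\mathrm T}\mathbf J\mathbf F)\le\frac{(8(M-1))^{2n}}{(n!)^2}\det(\mathbf F^{\mathrm T}\boldsymbol\Gamma\mathbf F). \tag{S3}$$

*The eigenvalues of $\mathbf J$, in decreasing order, satisfy*

$$\sum_{n=1}^dn^2(\lambda_1\cdots\lambda_n)^{1/n}\le36^2(M-1)^2\max_e|s_e|^2. \tag{S4}$$

*Proof.* For (S3), replacing $s_e$ by $\mathbf F^{\mathrm T}s_e$ reduces us to $d=n$ and $\mathbf F=\mathbf I$. For a set $R$ of $n+1$ states, let $G_R$ be the determinant with rows $(1,c_k^{\mathrm T})$, $k\in R$. For a set $E$ of $n$ ordered pairs, let $\nu_E=\prod_{e\in E}\nu_e$, and let $s_E$ be the matrix with rows $s_e^{\mathrm T}$.

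Subtract the first row of $G_R$ from the others and apply the Cauchy–Binet formula. Theorem 4 gives

$$|G_R|\le(8(M-1))^n\sum_E\nu_E|\det s_E|\le(8(M-1))^n\Big(\frac{\det\boldsymbol\Gamma}{n!}\Big)^{1/2}.$$

The last step is Cauchy–Schwarz, with $\sum_E\nu_E\le1/n!$ and $\sum_E\nu_E(\det s_E)^2=\det\boldsymbol\Gamma$.

Since $c$ has mean zero, $\det\mathbf J$ equals the determinant of the second moment matrix of $(1,c)$. Another use of Cauchy–Binet gives

$$\det\mathbf J=\sum_RG_R^2\prod_{k\in R}p_k\le\frac{\max_RG_R^2}{(n+1)!}.$$

If $M\le n$, the sum is empty and $\det\mathbf J=0$. This proves (S3).

For (S4), let the columns of $\mathbf F$ be the top $n$ orthonormal eigenvectors of $\mathbf J$, and let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $\boldsymbol\Gamma$. Interlacing and $n!\ge(n/\mathrm e)^n$ give

$$n^2(\lambda_1\cdots\lambda_n)^{1/n}\le64\,\mathrm e^2(M-1)^2(\mu_1\cdots\mu_n)^{1/n}.$$

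Sum over $n$ using Carleman's inequality, $\sum_n(\mu_1\cdots\mu_n)^{1/n}\le\mathrm e\sum_n\mu_n$. Finally, $\operatorname{tr}\boldsymbol\Gamma\le\max_e|s_e|^2$ and $64\,\mathrm e^3<36^2$. □

Since $\lambda_n\le(\lambda_1\cdots\lambda_n)^{1/n}$, (9) follows.

## S2 The area matrix

### S2.1 Area and potentials

Let $\mathbf 1$ be the column of ones, and set
$$\mathbf Q=\mathbf W+(\mathbf 1\mathbf p-\mathbf I)/\tau,\qquad \mathbf L=-\operatorname{diag}(\mathbf p)\,\mathbf Q.$$
Then $\mathbf L$ is a Laplacian with the fluxes (4). The vector defined by

$$p_k\,g_e(k)=\int_0^\infty(\partial_e\mathrm e^{t\mathbf Q})_k\,\mathrm dt=\int_0^\infty\mathrm e^{-t/\tau}(\partial_e\mathrm e^{t\mathbf W})_k\,\mathrm dt \tag{S5}$$

has mean zero and solves (S1). It equals $T_{ik}-T_{jk}$ by the standard identity $p_kT_{ik}=\int_0^\infty[(\mathrm e^{t\mathbf Q})_{kk}-(\mathrm e^{t\mathbf Q})_{ik}]\,\mathrm dt$.

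The rows of $\mathbf K^b$ sum to zero, so $\mathbf p\mathbf K^b=\sum_e\Phi_es_e^b\partial_e$. Substituting this into (3) proves (5). Because $\sum_kp_kc_k=0$, the rank of $\mathbf A$ is at most $M-1$.

### S2.2 Minors

Let $\mathbf A'$ have row set $I$ and column set $I'$, and let $\mathbf J_{I'}$ be the corresponding principal submatrix of $\mathbf J$. Cauchy–Binet and Cauchy–Schwarz give

$$(\det\mathbf A')^2\le\det\Big(\sum_kp_kw_k^aw_k^b\Big)_{a,b\in I}\cdot\det\mathbf J_{I'}\le\det\mathbf J_{I'}. \tag{S6}$$

The last step uses the fact that a positive semidefinite matrix with diagonal entries at most one has determinant at most one. For the same reason $\det\boldsymbol\Gamma_{I'}\le1$. Now (S3) proves (7).

### S2.3 Finite horizons

Let $e=(i,j)$ have $\mathbf W_{ij}>0$, and put $v=\langle x\mathbf M^x_{ij}\rangle/\mathbf W_{ij}$. Then $|s_e|\le|v|$. Jensen's inequality for the probability density $\mathbf M^x_{ij}/\mathbf W_{ij}$ gives

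$$\mathrm e^{|v|^2}\le\frac{\langle\mathbf M^x_{ij}\,\mathrm e^{v\cdot x}\rangle}{\mathbf W_{ij}}\le\frac{\mathrm e^{|v|^2/2}}{\mathbf W_{ij}}.$$

Hence $|s_e|^2\le2\ln(1/\mathbf W_{ij})$.

Now suppose $\tau<\infty$ and $\mathbf A=\operatorname{diag}(A_n)$ with $A_d\ge1$. The rank bound gives $d<M$. Put $\kappa=1/(4M^2\tau)$. Keeping $\mathbf L$ fixed, replace $s_e$ by zero whenever $\mathbf W_{ij}<\kappa$, and mark the resulting quantities with tildes.

By (S5), $|\sum_kp_kg_e(k)w^a_k|\le2\tau$. Also $\Phi_e|s_e^b|\le p_i\mathbf W_{ij}$. Each entry of $\tilde{\mathbf A}-\mathbf A$ is therefore at most $2\tau M\kappa=1/(2M)$ in magnitude, so the operator norm of this difference is at most $1/2$.

All singular values of the leading $n\times n$ block of $\tilde{\mathbf A}$ are thus at least $A_n-\frac12\ge A_n/2$. By (S6) and interlacing, $(A_n/2)^{2n}\le\tilde\lambda_1\cdots\tilde\lambda_n$. Applying (S4) with $|\tilde s_e|^2\le2\ln(1/\kappa)$ proves (12).

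If $\tau\ge M^3\ge8$, then $\ln(4M^2\tau)\le\frac73\ln\tau$, and $8\cdot36^2\cdot\frac73<200^2$. Together with (8), this proves part 1 of the frontier theorem.

### S2.4 Partial specificity

Let $n=\lfloor D/4\rfloor$, and let $\mathbf P$ be the orthogonal projector onto the top $n$ eigenvectors of $\mathbf J$. By Cauchy–Schwarz,
$$\operatorname{tr}(\mathbf A\mathbf P)\le\Big(n\sum_{ab}\mathbf A_{ab}^2\Big)^{1/2}\le\tfrac12\operatorname{tr}\mathbf A.$$
Using (9) and $|w_k|^2,|s_e|^2\le d$, we obtain

$$\tfrac12\operatorname{tr}\mathbf A\le\sum_kp_k\,w_k\cdot(\mathbf I-\mathbf P)c_k\le\Big(d\sum_{l>n}\lambda_l\Big)^{1/2}\le\frac{36(M-1)\,d}{n+1}.$$

Since $n+1>D/4$, this proves (10).

### S2.5 Fisher information

Take $\mathbf L=-\operatorname{diag}(\mathbf p)\mathbf W$ and $s_{ij}=\nabla\ln\mathbf W_{ij}$, with $s_{ij}=0$ on absent transitions. Differentiating $\mathbf p\mathbf W=0$ shows that $c_k=\nabla\ln p_k$ satisfies $c^b\mathbf L=\sum_e\Phi_es_e^b\partial_e$. It also has mean zero, so it is the $c$ of §S1.4. Necessity in (11) now follows from (9).

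For sufficiency, write the target matrix as $\sum_{n<M}\lambda_nv_nv_n^{\mathrm T}$ with the $v_n$ orthonormal. On states $k=0,\dots,M-1$, put

$$c_k=\sum_n\sqrt{2\lambda_n}\,\cos\!\big(n\pi(k+\tfrac12)/M\big)\,v_n.$$

Under the uniform distribution, $c$ has mean zero and the target covariance. Moreover
$$|c_{k+1}-c_k|^2\le\frac{2\pi^2}{M^2}\sum_nn^2\lambda_n\le4.$$
Give neighboring states the rates $\mathbf W_{ij}=\exp(\theta\cdot(c_j-c_i)/2)$. These satisfy the gradient constraint, and $p_k\propto\mathrm e^{\theta\cdot c_k}$. The Fisher information at $\theta=0$ is the target matrix.

## S3 Constructions

### S3.1 Selective transitions

The following lemma uses a block-splitting idea from [16].

**Lemma 6.** *If $\sigma\in[-\frac16,\frac16]^d$, there is a function $f:\{\pm1\}^d\to[0,2^B]$ with $\langle f\rangle=1$ and $\langle xf\rangle=\sigma$, where $B\le\min\{d,\,1+4|\sigma|^2\}$.*

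*Proof.* Greedily split the coordinates into blocks on which $\sigma$ has squared length at most $1/3$. Every block but the last has squared length above $\frac13-\frac1{36}>\frac14$. The number $B$ of blocks therefore obeys the stated bound.

On one block, consider the vectors $\langle x\varphi(x)\rangle$ with $\varphi$ odd and $|\varphi|\le1$. They form a compact convex set whose support function is

$$\langle|v\cdot x|\rangle\ge\frac{\langle(v\cdot x)^2\rangle^{3/2}}{\langle(v\cdot x)^4\rangle^{1/2}}\ge\frac{|v|}{\sqrt3}.$$

This set contains the ball of radius $1/\sqrt3$, so some $\varphi$ produces the restriction of $\sigma$ to the block. Take $f$ to be the product of the functions $1+\varphi$ over all blocks. □

### S3.2 Sign patterns

We now prove part 2 of the frontier theorem. Choose $m=2^q$ with $M/2<m\le M$. Since $\Lambda\ge d$, we have $m>100d$. Place the states $k=0,\dots,m-1$ at the points $u_k=(k+\frac12)/m$. For $l\le q$, let $\rho_l=+1$ or $-1$ according as the $l$th binary digit of $u_k$ is $1$ or $0$. The Walsh functions $\rho_X=\prod_{l\in X}\rho_l$ are orthonormal under the uniform distribution.

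For synapse $a$, define $h$ by $2^h\le a<2^{h+1}$. Let $Y_a\subseteq\{1,\dots,h\}$ be the positions of the ones in the $h$-digit binary expansion of $a-2^h$. Put $j=h+3$, which is less than $q$, and define

$$X_a=Y_a\cup\{h+2,h+3\},\qquad w^a=\rho_{X_a},\qquad c^a=A_a\,w^a\,\psi_j,$$

where $\psi_j(u)=2^{j+2}\operatorname{dist}(u,2^{-j}\mathbb Z)$ is a triangular wave. The sets $X_a$ are distinct.

The fractional part of $2^ju_k$ is $\frac12+\sum_{l=j+1}^q2^{j-l-1}\rho_l$, and the sum has the sign of $\rho_{j+1}$. This gives a discrete form of Fine's expansion [15]:

$$\psi_j=1-\sum_{l=j+2}^q2^{j+1-l}\rho_{j+1}\rho_l.$$

Thus $c^a$ is $A_aw^a$ plus multiples of the Walsh functions indexed by $X_a\cup\{j+1,l\}$. In these additional sets, the second and third largest elements are the consecutive integers $j+1$ and $j$. No $X_b$ has consecutive second and third largest elements. Consequently

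$$\sum_kc^a_k=0,\qquad\frac1m\sum_kw^b_kc^a_k=\begin{cases}A_a,&b=a,\\0,&b\ne a.\end{cases} \tag{S7}$$

Viewed as a function on $[0,1]$, $w^a$ changes sign only where $\psi_j$ vanishes. So $w^a\psi_j$ is Lipschitz with constant $2^{j+2}\le32a$. Also $\psi_j\ge0$ has mean one over the states. Hence

$$|c^a_{k+1}-c^a_k|\le\frac{32\,aA_a}{m},\qquad\sum_k|c^a_k|=mA_a. \tag{S8}$$

### S3.3 Serial topology

Put $\varepsilon=\tau^{-1/3}$ if $\tau<\infty$, and $\varepsilon=2^{-d-1}$ if $\tau=\infty$. In both cases $1/(\varepsilon\tau)\le1/m^2$. For $0\le k\le m-2$, define

$$\sigma_k=\frac12\Big(c_{k+1}-c_k-\frac1{\varepsilon\tau}\sum_{l\le k}c_l\Big). \tag{S9}$$

By (S8), $|\sigma^a_k|\le33aA_a/(2m)\le33aA_a/M$. As $M\ge200\Lambda$, this gives $|\sigma_k^a|\le1/6$ and, for finite $\tau$, $|\sigma_k|^2\le(\ln\tau)/36$.

Let $f_k$ be the function that Lemma 6 provides for $\sigma_k$. For finite $\tau$,
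$$\varepsilon f_k\le\tau^{-1/3}\,2^{1+(\ln\tau)/9}\le2\tau^{-1/4}\le\tfrac12,$$
since $\tau\ge200^3$. For infinite $\tau$, $\varepsilon f_k\le2^d\varepsilon=\frac12$. We may therefore define stochastic matrices by

$$\mathbf M^x_{k,k+1}=\varepsilon f_k(x),\qquad\mathbf M^x_{k+1,k}=\varepsilon f_k(-x),$$

with the remaining probability on the diagonal. The forgetting process is the symmetric walk with rate $\varepsilon$, so $\mathbf p$ is uniform.

Set $\sigma_{-1}=\sigma_{m-1}=0$ and regard $c^b$ as a row vector. Equation (S9) and $\sum_kc_k=0$ give, for every $k$,

$$(\mathbf p\mathbf K^b)_k=\frac{2\varepsilon}{m}\big(\sigma^b_{k-1}-\sigma^b_k\big)=\frac1m\big[c^b(\mathbf I/\tau-\mathbf W)\big]_k. \tag{S10}$$

It follows that $\int_0^\infty\mathrm e^{-t/\tau}\,\mathbf p\mathbf K^b\mathrm e^{t\mathbf W}\,\mathrm dt=c^b/m$. For $\tau=\infty$, the boundary term vanishes because $c^b$ sums to zero. By (S7), $\mathbf A=\operatorname{diag}(A_1,\dots,A_d)$. This completes the proof of the frontier theorem. □

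If graded weights are allowed, take instead $w^a_k=\cos(a\pi u_k)$ and $c^a=2A_aw^a$. Then (S7) still holds, and (S9) gives $|\sigma^a_k|\le(\pi a+1)A_a/m\le33aA_a/M$, so the same construction applies. These cosines are orthogonal eigenvectors of $\mathbf W$. By (S10), $S(t)$ is then diagonal at every time.

### S3.4 Total area

For the upper bound in (15), the rank bound shows that areas below one contribute less than $M$ in total. Discard those synapses and average the matrices $\mathbf M^x$ over their events. The remaining areas are unchanged, so they satisfy $\Lambda\le200M$.

Let $n_0=\lfloor\min\{d,M,\ln\tau\}\rfloor$. The first $n_0$ remaining areas sum to at most $\Lambda(1+\ln n_0)$. If there are further areas, then $n_0=\lfloor\ln\tau\rfloor$, and Cauchy–Schwarz bounds their sum by $\Lambda\sqrt{(\ln\tau)/n_0}\le\sqrt2\,\Lambda$.

For the lower bound with $M\ge200$, apply the frontier theorem to $A_n=M/(200n)$ for $n\le\min\{d,M/200,\ln\tau\}$. Give any other synapses constant weights and ignore their events. For $M<200$, a single two-state switch, with area $1/(1+1/\tau)$, suffices.

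### S3.5 Star topology

Suppose the weights have mean zero. In (5) we may then shift each $g_e$ by a constant so that $|g_e|\le C_e/2$. Lemma 1 and convexity give

$$\operatorname{tr}\mathbf A\le(M-1)\max_{s\in\{\pm1\}^d}\sum_kp_k\,|s\cdot w_k|.$$

For uncorrelated binary weights, $y=s\cdot w$ has mean square $d$. If $d=2$ then $|y|=y^2/2$, and if $d=3$ then $|y|=(y^2+3)/4$. This proves (16).

To approach equality for $d=3$, attach four legs of $\ell=(M-1)/4$ states to a central state. Label the legs by the four vectors $v\in\{\pm1\}^3$ with $v_1v_2v_3=1$. On leg $v$ the weight vector is $v$, outward steps occur only on the event $v$, and inward steps occur only on the event $-v$. The center takes the weight vector of any one leg.

A tree obeys detailed balance, so any positive $\mathbf p$ can be obtained by choosing the step probabilities. Give each weight vector total probability $1/4$, which makes the weights mean zero and uncorrelated.

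By (S2) and detailed balance, the equations $c^b\mathbf L=\sum_e\Phi_es^b_e\partial_e$ are solved by taking $c_j-c_i=s_{ij}-s_{ji}$ along each edge. So $c$ increases by $2v$ with each outward step on leg $v$. As the probability concentrates on the four tips,

$$\mathbf A\to\frac14\sum_v2\ell\,vv^{\mathrm T}=\frac{M-1}{2}\,\mathbf I.$$

Dropping the third synapse and averaging over its events gives the case $d=2$. □
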